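# Why Skewing Works: A Proof by the Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosell, Hellerstein, Ray and Page proved that, for every non-constant Boolean function and every choice of preferred settings, skewing the truth table with a random weight factor gives some variable non-zero gain with probability 1. We prove this theorem with one application of the union bound and the fact that a non-zero polynomial has finitely many roots. The same inequality shows that, for a function with $k$ relevant variables, every weight factor greater than $1-1/k$ succeeds. This threshold is sharp for all $k\ge 3$.

## 1. Introduction

A greedy decision tree learner scores each variable by what that variable alone reveals about the label. For targets such as parity, under the uniform distribution, every score is zero, and the learner cannot tell relevant variables from irrelevant ones. *Skewing* (Page & Ray, 2003) addresses this by reweighting the data so that each variable takes a preferred value with probability $p>\frac12$.

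Rosell et al. (2005) justified the method for datasets consisting of the whole truth table. Their main theorem says that, whatever the non-constant target and the preferred values, a random $p$ almost surely gives some variable non-zero gain. They express the absence of gain as the vanishing of a polynomial in $p$, one for each variable. The difficulty is to show that these polynomials are not all identically zero. For this they reduce the question to counts of positive assignments at each distance from the preferred one, and then use an extremal choice, two cases and an induction.

In this paper, we replace that entire step with one observation. An example whose label differs from that of the preferred assignment must differ from the preferred assignment in some variable. The union bound turns this observation into an inequality, and the theorem follows. The inequality also gives an explicit interval of weight factors on which skewing never fails.

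Two later papers are closely related. The journal treatment of skewing (Hellerstein et al., 2009), as we recall it, shortens the counting argument to one induction on Hamming weight, but keeps the passage from counts to polynomials. The closest work, and the shortest earlier proof we know, is that of Arpe and Mossel (2008). The case $s=1$ of their Theorem 1 implies the skewing theorem after some inputs are negated. They show that the mean of the function is a non-constant polynomial in the bias. They then use a form of Russo's formula to identify its derivative with a multiple of the sum of the covariances between the function and its variables. Their Fourier analysis can be avoided, but the argument still needs both the non-constancy of the mean and the derivative identity. We use the same sum of covariances, but bound it directly, and so need neither step. The final step of counting roots, and the idea of looking at or near $p=1$, are already present in the proofs of Rosell et al. and of Arpe and Mossel.

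## 2. Theoretical Analysis of Skewing

After fixing notation, we verify the standard fact that gain is equivalent to statistical dependence. We then illustrate the argument on parity and prove the theorem.

### 2.1. Notation and Definitions

Let $f:\{0,1\}^n\to\{0,1\}$ be a function of variables $x_1,\dots,x_n$, and write $a(i)$ for the $i$th bit of an assignment $a\in\{0,1\}^n$. Call $x_i$ *relevant* if flipping the $i$th bit of some assignment changes the value of $f$.

A *skew* consists of an *orientation* $\sigma\in\{0,1\}^n$ and a *weight factor* $p\in(\frac12,1)$. In the distribution $D_{(\sigma,p)}$, the variables are independent and $x_i=\sigma(i)$ with probability $p$. All probabilities of sets of assignments refer to this distribution. Thus, for $E\subseteq\{0,1\}^n$,

$$\Pr(E)=\sum_{a\in E}p^{\,n-\operatorname{dist}(a,\sigma)}(1-p)^{\operatorname{dist}(a,\sigma)},\tag{1}$$

where $\operatorname{dist}$ is Hamming distance. In particular, $\Pr(E)$ is a polynomial in $p$, and it is positive for every weight factor if $E$ is non-empty.

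### 2.2. Characterization of Gain

Let $h(t)=-t\log_2t-(1-t)\log_2(1-t)$ be the binary entropy function, which is strictly concave on $[0,1]$. The *Information Gain* of $x_i$ is

$$I(f|x_i)=h\big(\Pr(f=1)\big)-\sum_{b\in\{0,1\}}\Pr(x_i=b)\,h\big(\Pr(f=1\mid x_i=b)\big).$$

Following Rosell et al., we say that $x_i$ *has gain for* $(f,\sigma,p)$ if this number is non-zero. The next lemma is standard and also underlies the original proof. We include its proof for completeness.

**Lemma 2.1** *Variable $x_i$ has gain for $(f,\sigma,p)$ if and only if $f$ and $x_i$ are dependent under $D_{(\sigma,p)}$.*

**Proof.** The number $\Pr(f=1)$ is the average of the two numbers $\Pr(f=1\mid x_i=b)$, taken with the positive weights $\Pr(x_i=b)$. By strict concavity, $I(f|x_i)=0$ exactly when these two numbers are equal, that is, when $f$ and $x_i$ are independent. □

If $x_i$ is irrelevant, then $f$ is a function of the other variables and so is independent of $x_i$. Hence any variable with gain is relevant.

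### 2.3. Proof Idea

Rather than asking what a variable reveals about the label, we ask what the label reveals about the variables. Say that $x_i$ *deviates* if $x_i\ne\sigma(i)$. Each variable deviates with probability $1-p$. If we learn that the label differs from $f(\sigma)$, then at least one of the $n$ variables must deviate, so one of them deviates with conditional probability at least $1/n$. When $1-p<1/n$, that variable cannot be independent of the label.

For example, take $f=x_1\oplus x_2\oplus x_3$, $\sigma=(0,0,0)$ and $p=\frac34$. Each variable equals 1 with probability $\frac14$. Every positive assignment contains a 1, so given $f=1$, some variable equals 1 with probability at least $\frac13$. That variable has gain.

This settles weight factors close to 1. Since independence is a polynomial equation in $p$, an equation that fails for one weight factor fails for all but finitely many.

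### 2.4. Main Result

**Theorem 2.1** (Rosell et al., 2005) *Fix a non-constant $f:\{0,1\}^n\to\{0,1\}$ and an orientation $\sigma$. If $p$ is uniformly distributed on $(\frac12,1)$, then with probability 1 some variable has gain for $(f,\sigma,p)$.*

**Proof.** Let $A=\{a: f(a)\ne f(\sigma)\}$ and $B_i=\{a: a(i)\neq\sigma(i)\}$. By (1),

$$c_i(p)=\Pr(A\cap B_i)-\Pr(A)\Pr(B_i)$$

is a polynomial in $p$. Since $\sigma\notin A$, the sets $B_1,\dots,B_n$ cover $A$, and the union bound gives $\sum_i\Pr(A\cap B_i)\ge\Pr(A)$. As $\Pr(B_i)=1-p$, we get

$$\sum_{i=1}^n c_i(p)\;\ge\;\Pr(A)\,\big(1-n(1-p)\big).\tag{2}$$

Because $f$ is non-constant, $\Pr(A)>0$, so the right side is positive for every weight factor $p>1-1/n$. Hence some $c_i$ is not the zero polynomial, and it has only finitely many roots. With probability 1, $p$ is not one of them. Then $f$ and $x_i$ are dependent, so $x_i$ has gain by Lemma 2.1. □

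The variable found is relevant, and no irrelevant variable has gain, as noted in Section 2.2. Entropy entered only through strict concavity. The proof therefore applies unchanged to GINI Gain, where $h(t)=2t(1-t)$, and to any other gain measure that vanishes exactly at independence.

## 3. Bounds on Exceptional Weight Factors

The proof of Theorem 2.1 is complete. We now use the same inequality to bound where, and how often, skewing can fail.

Keep the notation $A$, $B_i$ and $c_i$. Since $f$ and $x_i$ are two-valued, they are independent exactly when the events $A$ and $B_i$ are. Thus $x_i$ has gain if and only if $c_i(p)\neq0$.

**Theorem 3.1** *Let $f$ be non-constant with $k$ relevant variables, and let $\sigma$ be an orientation. Let $\delta\ge1$ be the least Hamming distance from $\sigma$ to an assignment $a$ with $f(a)\neq f(\sigma)$.*

*(a) For every weight factor $p>1-\delta/k$, some relevant variable has gain. In particular, a weight factor $p>1-1/k$ succeeds for all orientations.*

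*(b) There is a single relevant variable that has gain for all but at most $k-1$ weight factors.*

**Proof.** Let $R$ be the set of indices of the relevant variables. If $a\in A$, then resetting the irrelevant bits of $a$ to agree with $\sigma$ leaves it in $A$. So $a$ lies in at least $\delta$ of the sets $B_i$ with $i\in R$. Hence $\sum_{i\in R}\Pr(A\cap B_i)\ge\delta\Pr(A)$, and (2) improves to

$$\sum_{i\in R}c_i(p)\;\ge\;\Pr(A)\,\big(\delta-k(1-p)\big).\tag{3}$$

The right side is positive when $p>1-\delta/k$, which proves (a).

For (b), use (a) to choose $i\in R$ such that $c_i$ is not the zero polynomial. The events $A$ and $A\cap B_i$ are determined by $k$ variables, so their probabilities have degree at most $k$ in $p$. Thus $c_i$ has degree at most $k+1$. At $p=0$ and at $p=1$, formula (1) describes a point mass, under which any two events are independent. So $c_i(0)=c_i(1)=0$, which leaves at most $k-1$ roots in $(\frac12,1)$. □

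Part (b) recovers the bound of $n-1$ exceptions given by the proof of Rosell et al. We do not claim this count as new. Arpe and Mossel (2008) bound the number of biases at which all variables fail by $\deg(f)-1\le k-1$, where $\deg(f)$ is the degree of $f$ as a real multilinear polynomial.

The threshold in part (a) is sharp whenever it lies in $(\frac12,1)$. Given integers $1\le\delta<k/2$ and $n\ge k$, let $f(a)=1$ if and only if $a$ differs from $\sigma$ in exactly $\delta$ of the first $k$ positions. The relevant variables are $x_1,\dots,x_k$, and (3) holds with equality. By symmetry $c_1=\dots=c_k$, so all of these polynomials vanish at $p=1-\delta/k$. At that weight factor no variable has gain.

## 4. Conclusion

Skewing succeeds on a full truth table because a change of label requires a change in some variable. Under a strong skew, such changes are too rare to be all independent of the label. The union bound makes this precise, and counting roots extends the conclusion to all but finitely many weight factors. Like the original theorem, these results concern exact gain. They do not bound the number of uniform examples needed to detect that gain after reweighting.
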